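# Calibrating High-Dimensional Affine Kolmogorov PDEs with Generic Volatility from the Put Prices of One Basket in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the calibration of Kolmogorov partial differential equations (PDEs) with affine-linear coefficient maps is typically free of the curse of dimensionality. The data are noisy put prices on one fixed basket of $d$ assets. They are observed at random spots in a cube, random strikes in an interval covering the basket values, and random maturities in $[0,T]$. Suppose that the volatility parameters are drawn independently from bounded densities of bounded support, and that the drift parameters are bounded. Then, with high probability, a linear least-squares method recovers the drift and the entire diffusion matrix to accuracy $\varepsilon$ from $\operatorname{poly}(d)\,\varepsilon^{-2-\eta}$ prices in polynomial time, for any fixed $\eta>0$. Under the same assumptions, the inverse problem is Hölder stable with a polynomial constant against every competing affine model with bounded parameters. State-dependent volatility is essential: for every model with constant volatility and a drift matrix of norm at most $d/(6T)$, exponentially many prices are needed. The polynomials in our upper bounds have very large degree.

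## 1 Introduction

Consider the Kolmogorov PDE

$$
\partial_tu=L_\gamma u:=\tfrac12\operatorname{Trace}(a_\gamma\nabla_x^2u)+\langle\mu_\gamma,\nabla_xu\rangle,\qquad u|_{t=0}=\max\{K-\ell(x),0\},\tag{1}
$$

on $\mathbb R^d$, where $a_\gamma=\sigma_\gamma\sigma_\gamma^*$ and

$$
\sigma_\gamma(x)=[\gamma_{\sigma,1}x|\dots|\gamma_{\sigma,d}x]+\gamma_{\sigma,d+1},\qquad \mu_\gamma(x)=\gamma_{\mu,1}x+\gamma_{\mu,2}.
$$

Here $\gamma_{\mu,2}\in\mathbb R^d$, and the other components of $\gamma$ are $d\times d$ matrices. The function $\ell(x)=\langle w,x\rangle$ is a known basket whose weights are nonnegative and sum to one. By the Feynman–Kac formula, the solution is the put price

$$
u_\gamma(K,x,t)=\mathbb E\big[\max\{K-\ell(S_t),0\}\big],\qquad dS_t=\mu_\gamma(S_t)\,dt+\sigma_\gamma(S_t)\,dB_t,\quad S_0=x.
$$

Berner, Dablander, and Grohs [1] train one neural network to solve (1) for all $\gamma$ in a box. One of their main motivations is *calibration*: the trained network is to be used to fit the $d^3+2d^2+d$ unknown parameters to observed prices [1, Section 3.2]. A fast forward solver serves this purpose only if the prices determine the equation, and do so with an error amplification that is not exponential in $d$.

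There is reason to doubt both points. The payoff sees one linear combination of the assets, so the dynamics in the other $d-1$ directions enter only indirectly. For constant volatility, their influence can indeed be exponentially small (Theorem 5).

In this work we prove that typical members of the full affine family behave in the opposite way. Given put prices over a range of spots, strikes covering the basket values, and maturities down to zero, one can recover $\mu_\gamma$ and $a_\gamma$ stably and in polynomial time. The basket may even consist of a single asset.

### 1.1 Calibration and Deep Learning: Current Research and Related Work

For the forward problem, polynomial bounds on network size and sample size are known in many settings [2, 3, 4]. Gonon [5] also controls the optimization error for random feature networks in certain Lévy models. His method learns a price function from data, but does not recover the model. Neural surrogates are widely used for calibration in practice [6].

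The inverse problem is classical for one asset [7, 8], and statistical rates are known for exponential Lévy models [9]. For several assets, there are numerical methods for fitting a model to basket prices [10, 11]. The connection between short maturities and Hamilton–Jacobi equations, which we use, is developed in [12, 13].

In system identification, linear systems with multiplicative noise can be estimated when the full state is observed [14]. Linear systems with additive noise can need exponentially many samples [15], and Krylov matrices can be exponentially ill-conditioned [16]. Theorem 5 is an elementary instance of the latter phenomenon.

We know of no earlier uniqueness theorem for (1) in general dimension, and of no polynomial bound for its calibration.

### 1.2 Novel Contribution

Our central result is an observability inequality (Theorem 2). It says that the first $85$ time derivatives of the first $170$ moments of the basket, viewed as polynomials in the spot, determine a typical $L_\gamma$ with a polynomial condition number. These two numbers do not depend on $d$.

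The proof works at the point $x_*$ where the basket has zero volatility. This point may lie far from all observed spots, but the moments are polynomials and can be extrapolated to it. At $x_*$, the short-time expansion is governed by a Riccati equation, which can be solved in terms of $\lfloor d/2\rfloor$ rotation frequencies. In the corresponding planes, the inverse problem splits into linear systems of bounded size. Their condition numbers can be bounded one at a time.

Several ingredients are known:

- Moments are extracted from option prices as in Breeden and Litzenberger [17].
- Affine models are polynomial processes [18].
- Generators are fitted by least squares in [19].
- The cumulant recursion is related to the expansions in [20].
- The solution of the Riccati equation is familiar from Lévy's area formula [21].
- The treatment of random parameters follows the viewpoint of Demmel [22] and of smoothed analysis [23].

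## 2 Algorithm

Throughout, $R\ge2$ bounds all data, and its influence on our estimates is polynomial. We call $\gamma$ *admissible* if its entries lie in $[-R,R]$. Theorems 3 and 4 use the following observation model.

**Assumptions 2.1 (Data).** The predictor $\Lambda=(\mathcal K,X,\mathcal T)$ is uniformly distributed on $[K_-,K_+]\times[x_-,x_+]^d\times[0,T]$, where $T\in[1/R,R]$. The numbers $K_-<x_-<x_+<K_+$ lie in $[-R,R]$ and are at least $1/R$ apart. We observe $s$ independent copies $(\Lambda_i,Y_i)$ of a pair $(\Lambda,Y)$ with

$$
\mathbb E[Y\mid\Lambda]=u_\gamma(\Lambda),\qquad \operatorname{Var}(Y\mid\Lambda)\le R^2.
$$

Let $\mathcal L$ be the vector space of operators

$$
\Delta=\tfrac12\operatorname{Trace}(b\nabla^2)+\langle\beta,\nabla\rangle,
$$

where $\beta$ is affine and $b$ is a symmetric matrix of polynomials of degree at most two. No positivity is required. For polynomials and for elements of $\mathcal L$, the norm $\|\cdot\|$ is the Euclidean norm of all coefficients. For matrices it is the operator norm.

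Every $\Delta\in\mathcal L$ maps polynomials of degree at most $n$ to polynomials of degree at most $n$. Hence

$$
p_{k,n}(x):=L_\gamma^k\ell^n(x)=\partial_t^k\,\mathbb E[\ell(S_t)^n]\big|_{t=0}
$$

is a polynomial of degree at most $n$. The key idea is that the identities $L_\gamma p_{k,n}=p_{k+1,n}$ are *linear* equations for $L_\gamma$ once these polynomials have been estimated.

**Step 1: moments.** Fix $\vartheta\in(0,1)$ and an integer $N\ge85$ with $(N-84)/(N+2)\ge\vartheta$. Choose the following functions.

- For $n\le170$, let $f_n$ be a $C^{2N+2}$ spline supported in $[K_-,K_+]$ with $f_n(K)=K^n$ on $[x_-,x_+]$. Choose it so that its derivatives up to order $2N+2$ are bounded by a power of $R$.
- For $k\le85$, let $\phi_k$ be a polynomial with $\int_0^1\phi_k(t)t^i\,dt=k!\,\mathbf 1_{\{i=k\}}$ for $0\le i\le N$.
- Let $(\xi_\nu)$ be the tensor Legendre polynomials, orthonormal for the law of $X$.

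For $\tau\in(0,T]$, define the polynomial-valued weights

$$
W_{k,n}(K,x,t)=(K_+-K_-)T\,f_n''(K)\,\frac{\phi_k(t/\tau)\mathbf 1_{\{t\le\tau\}}}{\tau^{k+1}}\sum_{|\nu|\le n}\xi_\nu(x)\,\xi_\nu(\cdot).
$$

With $\tau=\min\{T,s^{-1/(2N+4)}\}$, compute $\hat p_{k,n}=\frac1s\sum_{i=1}^sW_{k,n}(\Lambda_i)Y_i$.

**Step 2: least squares.** Return any

$$
\hat L\in\operatorname*{arg\,min}_{L'\in\mathcal L}\ \sum_{k\le84}\sum_{n\le170}\|L'\hat p_{k,n}-\hat p_{k+1,n}\|^2.\tag{2}
$$

To show that (2) is well conditioned, we use an explicit nondegeneracy condition called *$\kappa$-regularity* (Definition A.1). It involves only $\sigma_\gamma$ and $w$, and it holds with high probability.

**Theorem 1 (Typical Parameters).** *There is an absolute constant $C$ with the following property. Let the entries of $\gamma_{\sigma,1},\dots,\gamma_{\sigma,d+1}$ be independent, with values in $[-R,R]$ and densities bounded by $R$. Then, for every $\rho\in(0,1)$, with probability at least $1-\rho$ the parameter $\gamma$ is $\kappa$-regular with $\kappa=(\rho/(dR))^C$.*

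This covers the uniform distribution on the box with sides $[0.1,0.6]$ used in [1]. It also covers any bounded model after independent uniform perturbations of its volatility parameters of inverse-polynomial size.

**Theorem 2 (Observability).** *There is an absolute constant $C$ such that, for every $d$, every admissible $\kappa$-regular $\gamma$, and every $\Delta\in\mathcal L$,*

$$
\|\Delta\|\le(dR/\kappa)^C\max_{k\le84,\ n\le170}\|\Delta L_\gamma^k\ell^n\|.
$$

The proofs are given in Sections A.1 and A.2.

## 3 Theoretical Guarantees

We first state the stability of the inverse problem. The competing parameter need not be regular or close to the true one.

**Theorem 3 (Stability).** *For every $\vartheta\in(0,1)$ there is $C=C(\vartheta)$ with the following property. Let $\Lambda$ be as in Assumptions 2.1, let $\gamma$ be admissible and $\kappa$-regular, and let $\gamma'$ be admissible. Then*

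$$
\|L_\gamma-L_{\gamma'}\|\le(dR/\kappa)^C\,\big(\mathbb E|u_\gamma(\Lambda)-u_{\gamma'}(\Lambda)|\big)^\vartheta.
$$

This applies to calibration with a surrogate, as proposed in [1]. Suppose that a network $\Phi$ approximates the parametric solution map uniformly to accuracy $\varepsilon$. Suppose also that an admissible $\hat\gamma$, however obtained, satisfies $\mathbb E|\Phi(\hat\gamma,\Lambda)-u_\gamma(\Lambda)|^2\le\varepsilon^2$. Under the hypotheses of Theorem 3, it follows that $\|L_{\hat\gamma}-L_\gamma\|\le(dR/\kappa)^C(2\varepsilon)^\vartheta$.

The algorithm of Section 2 avoids this nonconvex fit, so its guarantee includes the cost of optimization.

**Theorem 4 (Calibration).** *For every $\vartheta\in(0,1)$ there is $C=C(\vartheta)$ with the following property. Let Assumptions 2.1 hold, let $\gamma$ be admissible and $\kappa$-regular, and let $\varepsilon,\rho\in(0,1)$. If*

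$$
s\ge\Big(\frac{dR}{\kappa\rho}\Big)^C\varepsilon^{-2/\vartheta},
$$

*then $\|\hat L-L_\gamma\|\le\varepsilon$ with probability at least $1-\rho$. The algorithm uses at most $Csd^C$ arithmetic operations.*

*In particular, if the volatility parameters are random as in Theorem 1, then $s\ge(dR/\rho)^C\varepsilon^{-2/\vartheta}$ prices suffice, with probability at least $1-\rho$ over the parameters and the data.*

The object recovered is the pair $(\mu_\gamma,a_\gamma)$, which determines the PDE and the law of $S$. The factor $\sigma_\gamma$ is not identifiable, since it can be multiplied on the right by an orthogonal matrix. We do not compute a factorization of the estimated diffusion matrix.

Without the state-dependent part of the volatility, the curse of dimensionality returns.

**Theorem 5 (Constant Volatility).** *Let $d\ge2$, $\gamma_{\sigma,1}=\dots=\gamma_{\sigma,d}=0$, and $T\|\gamma_{\mu,1}\|\le d/6$. Then there is a model $\gamma'$ with the same drift and constant volatility such that $\|L_\gamma-L_{\gamma'}\|=1$ and*

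$$
\sup_{K\in\mathbb R,\ x\in\mathbb R^d,\ t\le T}|u_\gamma-u_{\gamma'}|\le\sqrt T\,e^{1-d/2}.
$$

*If the prices carry independent standard normal noise, then any estimator with error below $1/2$ with probability at least $3/4$ under both models needs $s\ge e^{d-2}/T$ prices.*

The proofs are given in Sections A.3 and A.4.

## 4 Conclusion

Under Assumptions 2.1, the put prices on one basket determine a typical affine Kolmogorov PDE with polynomial conditioning, sample size, and running time. The $d^3$ parameters of the state-dependent volatility make the forward model larger, but they also make the hidden directions observable.

The result has limits. The exponents are far too large for the algorithm to be used as written, and we report no experiments. The data must contain short maturities, varying spots, and strikes on both sides of the basket value. In particular, the strike interval $[10,12]$ for spots in $[9,10]^3$ used in [1] would have to be widened.

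## Broader Impact

A close fit to observed prices is often taken as evidence that a model has been identified. Theorem 3 gives conditions under which this inference is valid, and Theorem 5 gives a simple class in which it fails. Both assume that the data come from an affine model. They offer no protection against misspecification.

## A Appendix

The constant $C$ may change from line to line. It is absolute in Sections A.1 and A.2, and may depend on $\vartheta$ in Section A.3. We drop the index $\gamma$ where possible.

### A.1 Regular Parameters

The loadings of the basket on the $d$ Brownian motions form the affine map

$$
y(x):=\sigma(x)^*w=Qx+\gamma_{\sigma,d+1}^*w,
$$

where the $j$-th row of $Q$ is $w^*\gamma_{\sigma,j}$. If $Q$ is invertible, let $x_*$ be the zero of $y$, and put

$$
v=(Q^*)^{-1}w,\qquad G=\sigma(x_*)^*Q^*=H+\Omega,
$$

with $H$ symmetric and $\Omega$ antisymmetric. Then $Gv=y(x_*)=0$.

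Let $m=\lfloor d/2\rfloor$ and write $\Omega=\sum_{j=1}^m\omega_jJ_j$ with $\omega_j\ge0$. Here $V_1,\dots,V_m$ are orthogonal planes, and $J_j$ is a rotation by a right angle on $V_j$ and zero on $V_j^\perp$. If $d$ is odd, let $V_0$ be the remaining line and put $J_0=0$. If $d$ is even, the index $0$ is omitted. We write $P_j$ for the orthogonal projection onto $V_j$, and $v_j=P_jv$, $\pi_j=P_j\pi$.

**Definition A.1 (Regularity).** For $\kappa\in(0,1]$, the parameter $\gamma$ is *$\kappa$-regular* if the following conditions hold.

- **(R1)** $Q$ is invertible and $\|Q^{-1}\|\le1/\kappa$.
- **(R2)** $|\sum_jn_j\omega_j|\ge\kappa$ for every $n\in\{-2,\dots,2\}^m$ with between one and four nonzero entries.
- **(R3)** $|v_j|\ge\kappa$ for $1\le j\le m$.
- **(R4)** $|G\pi|\ge\kappa|\pi|$ for all $\pi\perp v$.
- **(R5)** $|\langle HJ_jv,J_jv\rangle-\langle Hv_j,v_j\rangle|\ge\kappa$ for $1\le j\le m$.
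- **(R6)** $|P_jH\pi|\ge\kappa|\pi|$ for all distinct $j,l\in\{1,\dots,m\}$ and $\pi\in V_l$.

Bounds of the following kind are classical [22]. We give a short proof based on ratios of successive derivatives, an idea from [24, 25].

**Lemma A.2 (Distance to a Hypersurface).** *Let $\Theta\ne0$ be a polynomial of degree at most $k$ on $\mathbb R^n$, where $k\ge1$. Let $Z$ have independent coordinates with densities bounded by $R$. Then*

$$
\mathbb P\big[\operatorname{dist}(Z,\{\Theta=0\})\le r\big]\le8Rn^{3/2}k^4r.
$$

*Proof.* Let $F_i=\nabla^i\Theta$, with the Euclidean tensor norm, and put $\eta=2k\sqrt n\,r$. On a line parallel to the $j$-th axis, $F_i$ takes values in a space of dimension at most $k+1$. Its nonzero coordinates in an orthonormal basis of this space have at most $k(k+1)$ complex roots in total. At distance at least $\eta$ from these roots, $|\partial_jF_i|\le(k/\eta)|F_i|$.

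Take a union bound over $j\le n$ and $i<k$. Outside an event of probability $2Rnk^2(k+1)\eta$, we get $|F_{i+1}(Z)|\le|F_i(Z)|/(2r)$ for all $i$. Then $\Theta(Z)\ne0$, since otherwise all derivatives would vanish at $Z$. For $|h|\le r$, Taylor's formula gives

$$
|\Theta(Z+h)-\Theta(Z)|\le(e^{1/2}-1)|\Theta(Z)|<|\Theta(Z)|.\qquad\square
$$

**Proof of Theorem 1.** In this proof, "polynomial size" means at most $(dR/\rho)^C$.

Since $|w|\ge d^{-1/2}$, any change of $Q$ can be produced by a change of $\gamma_{\sigma,1},\dots,\gamma_{\sigma,d}$ that is at most $\sqrt d$ times as large in Euclidean norm. Lemma A.2 with $\Theta=\det Q$ therefore shows that $\|Q^{-1}\|$ has polynomial size with probability at least $1-\rho/2$. Condition on such values of $\gamma_{\sigma,1},\dots,\gamma_{\sigma,d}$. This fixes $v$, and both $|v|$ and $1/|v|$ have polynomial size.

Now $G$ is a linear function of $\gamma_{\sigma,d+1}$, with values of polynomial size in $\mathcal G=\{G':G'v=0\}$. For $G'\in\mathcal G$, adding $Q^{-1}G'^*$ to $\gamma_{\sigma,d+1}$ leaves $x_*$ unchanged and adds $G'$ to $G$. By Lemma A.2, for any nonzero polynomial $\Theta$ on $\mathcal G$ of degree at most $Cd^4$,

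$$
\operatorname{dist}(G,\{\Theta=0\})\ge(\rho/(dR))^C\tag{3}
$$

with probability at least $1-\rho/2$.

Put $\Pi_j=\Omega^2\prod_{l\ge1,\,l\ne j}(\Omega^2+\omega_l^2I)$, which is a multiple of $P_j$. We take $\Theta=\Theta_2\cdots\Theta_6$, where

$$
\Theta_2=\prod_n\sum_jn_j\omega_j,\qquad \Theta_3=\det[v|\Omega v|\dots|\Omega^{d-1}v],\qquad \Theta_4=\det(G^*G+vv^*),
$$

$$
\Theta_5=\prod_{j=1}^m\big(\langle H\Omega\Pi_jv,\Omega\Pi_jv\rangle-\omega_j^2\langle H\Pi_jv,\Pi_jv\rangle\big),\qquad \Theta_6=\prod_{1\le j\ne l\le m}D_2(\Pi_jH\Pi_l).
$$

Here $n$ ranges over the vectors in (R2), and $D_2$ is the sum of the squares of all $2\times2$ minors. Each expression is invariant under permutations and sign changes of the $\omega_j$. Symmetric polynomials in the $\omega_j^2$ are polynomials in the coefficients of the characteristic polynomial of $\Omega$. Hence $\Theta$ is a polynomial in $G$ of degree at most $Cd^4$.

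We need three kinds of perturbations inside $\mathcal G$. Recall that, for vectors $a\ne0$ and $b$, some symmetric matrix of norm at most $3|b|/|a|$ maps $a$ to $b$.

1. Any antisymmetric change $\Omega'$ of $\Omega$ is produced by an element of $\mathcal G$ of norm at most $4\|\Omega'\|$. To obtain it, add to $\Omega'$ a symmetric matrix mapping $v$ to $-\Omega'v$.
2. Adding $\eta(J_jv)(J_jv)^*\in\mathcal G$ fixes $\Omega$ and changes the difference in (R5) by $\eta|v_j|^4$.
3. If $v_j,v_l\ne0$, the block $P_jHP_l$ can be changed by an arbitrary $A:V_l\to V_j$ while $\Omega$ stays fixed. To do so, add to $A+A^*$ symmetric maps on $V_j$ and $V_l$ that send $v_j$ to $-Av_l$ and $v_l$ to $-A^*v_j$, respectively.

Next, $\Theta\ne0$. By item 1, we can choose $\Omega$ with rationally independent frequencies and such that $v$ has a nonzero component in every block. Then $\Theta_2\Theta_3\ne0$. For this $\Omega$, items 2 and 3 show that no factor of $\Theta_5\Theta_6$ vanishes identically in $H$. Finally, $\Theta_4\ne0$ when $G$ is the orthogonal projection onto $v^\perp$.

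It remains to see that (3) implies (R2)–(R6) with $1/\kappa$ of polynomial size. In each case, a violation yields a nearby zero of $\Theta$.

- If $|\sum n_j\omega_j|=\eta$, changing one frequency by at most $\eta$ makes $\Theta_2$ vanish.
- If $|v_j|=\eta<|v|$, some rotation $O$ with $\|O-I\|\le2\eta/|v|$ satisfies $OV_j\perp v$. Replacing $\Omega$ by $O\Omega O^*$ makes $\Theta_3$ vanish.
- If $\pi\perp v$ is a unit vector, then $G-G\pi\pi^*\in\mathcal G$ is a zero of $\Theta_4$ at distance $|G\pi|$ from $G$.

This proves (R2)–(R4). Given (R3), items 2 and 3 turn a violation of (R5) or (R6) at level $\eta$ into a zero of $\Theta_5$ or $\Theta_6$ at distance at most $(dR/\rho)^C\eta$. Decreasing $\kappa$ completes the proof. $\square$

### A.2 Observability

Fix an admissible $\kappa$-regular $\gamma$ and put $P=dR/\kappa$. A quantity is *moderate* if its norm is at most $P^C$. In particular, $Q^{\pm1}$, $x_*$, $v$, and $G$ are moderate.

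Fix $\Delta=\frac12\operatorname{Trace}(b\nabla^2)+\langle\beta,\nabla\rangle$, and let $\delta$ be the maximum in Theorem 2. We write $f\approx g$ if $\|f-g\|\le P^C\delta$. For a formal power series in $z$ with polynomial coefficients, $f\approx_z0$ means that the coefficients of $z^0,\dots,z^{84}$ are $\approx0$.

All polynomials that we estimate have bounded degree and $O(d)$ variables. Therefore the relation $f\approx0$ is preserved by differentiation, by moderate affine substitutions, by multiplication with moderate polynomials, and by extraction of homogeneous parts.

We also use the inequality $\|fg\|\ge c\|f\|\|g\|$, where $c>0$ depends only on the degrees [26]. It gives the cancellation rule

$$
fg\approx0\ \text{ and }\ \|f\|\ge P^{-C}\quad\Longrightarrow\quad g\approx0.\tag{4}
$$

Each argument below is applied to all indices in parallel, and the number of successive steps is bounded. Thus $C$ remains absolute.

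Let $\chi=\sum_{k\ge0}z^k\chi_k(x)$ be the formal solution of the Hamilton–Jacobi equation

$$
\partial_z\chi=\tfrac12|\sigma^*\nabla\chi|^2,\qquad\chi_0=\ell.\tag{5}
$$

For $k\le84$, the coefficients $\chi_k$ are moderate polynomials of degree at most $k+1$.

**Lemma A.3 (Leading Order).** *We have $\langle\nabla\chi,b\nabla\chi\rangle\approx_z0$. If $b\approx0$, then also $\langle\beta,\nabla\chi\rangle\approx_z0$.*

*Proof.* Consider the formal series

$$
U=\sum_k\frac{t^k}{k!}L^ke^{\theta\ell},\qquad\psi=\log U=\sum_kt^k\psi_k(\theta,x).
$$

From $\partial_tU=LU$ we get $\psi_0=\theta\ell$ and

$$
(k+1)\psi_{k+1}=L\psi_k+\tfrac12\sum_{i+j=k}\langle\nabla\psi_i,a\nabla\psi_j\rangle.
$$

By induction, $\psi_k$ has degree at most $k+1$ in $\theta$, and its coefficient of $\theta^{k+1}$ is $\chi_k$.

The function $e^{-\theta\ell}\Delta L^ke^{\theta\ell}$ is a polynomial of degree at most $2k+2$ in $\theta$. Its coefficient of $\theta^i$ is

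$$
\sum_{n\le i}\frac{(-\ell)^{i-n}}{(i-n)!\,n!}\,\Delta L^k\ell^n.
$$

It is therefore $\approx0$ for $k\le84$. The series $e^{-\theta\ell}U$ starts with $1$, so its inverse has moderate coefficients up to order $84$. It follows that the coefficients of $t^0,\dots,t^{84}$ in

$$
U^{-1}\Delta U=\Delta\psi+\tfrac12\langle\nabla\psi,b\nabla\psi\rangle
$$

are $\approx0$. The coefficient of $t^k\theta^{k+2}$ gives the first claim. If $b\approx0$, the coefficient of $t^k\theta^{k+1}$ gives the second. $\square$

From now on we use $y=y(x)$ as the spatial variable. This change of variables and its inverse are moderate. Equation (5) becomes $\partial_z\chi=\frac12|M(y)\nabla_y\chi|^2$, where $M=\sigma^*Q^*$ is affine and

$$
\nabla_y\ell=v,\qquad M(y)v=y,\qquad M(0)=G.
$$

**Lemma A.4 (Riccati Equation).** *Coefficientwise in $z$, we have $\nabla_y\chi=v+\Sigma(z)y+O(|y|^2)$, where*

$$
\Sigma(z)^{-1}=\sum_j\alpha_j(z)P_j-H,\qquad\alpha_j(z)=\omega_j\cot(\omega_jz)\ \ (j\ge1),\qquad\alpha_0(z)=1/z.
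$$

*Proof.* Since $M(y)v=y$, induction shows that $\chi_k=O(|y|^2)$ for $k\ge1$. So $\chi=\ell+\frac12\langle y,\Sigma(z)y\rangle+O(|y|^3)$ for a symmetric series $\Sigma$. The quadratic part of (5) reads

$$
\Sigma'=(I+G\Sigma)^*(I+G\Sigma),\qquad\Sigma(0)=0.
$$

This equation has a unique formal solution.

Put $A=\sum_j\alpha_jP_j$ and $Z=A-H$. The matrix $A$ commutes with $\Omega$, and $A'=-(A^2-\Omega^2)$. Hence

$$
Z'=-(A-\Omega)(A+\Omega)=-(Z+G^*)(Z+G).
$$

Since $Z=z^{-1}I+O(1)$, its inverse is analytic at $0$, vanishes there, and solves the equation for $\Sigma$. $\square$

The next lemma shows that the functions $\alpha_j(z)$ may be treated as independent variables. It is the reason why a bounded number of time derivatives suffices.

**Lemma A.5 (Decoupling).** *Let $h(y,\pi)$ be homogeneous of degree $k\le4$ and of degree at most two in $y$. If $h(y,\Sigma(z)y)\approx_z0$, then*

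$$
h\Big(\sum_j\alpha_j\pi_j-H\pi,\ \pi\Big)\approx0\tag{6}
$$

*as a polynomial in the independent variables $(\alpha,\pi)$.*

*Proof.* The power series $z\Sigma(z)^{-1}$ has moderate coefficients up to order $84$. Substituting $y=z\Sigma(z)^{-1}\pi$ gives

$$
z^k\,h\Big(\sum_j\alpha_j(z)\pi_j-H\pi,\ \pi\Big)\approx_z0.
$$

Use orthonormal coordinates adapted to the blocks $V_j$. Fix a monomial in $\pi$ of degree $k$, and let $F(\alpha)$ be its coefficient in (6). The monomial involves a set $\mathcal J$ of at most four blocks. Each factor $\alpha_j$ is accompanied by a coordinate of $\pi_j$. Thus $F$ depends only on $(\alpha_j)_{j\in\mathcal J}$, and it has degree at most two.

Write $\alpha_j(z)=c_j(z)/s_j(z)$, where $c_j=\cos(\omega_jz)$ and $s_j=\sin(\omega_jz)/\omega_j$ for $j\ge1$, and $c_0=1$, $s_0=z$. Since $z^kF(\alpha(z))\approx_z0$, the Taylor coefficients of order at most $80$ of

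$$
g(z)=F(\alpha(z))\prod_{j\in\mathcal J}s_j(z)^2
$$

are $\approx0$.

The function $g$ is a linear combination of products with one factor from $\{s_j^2,s_jc_j,c_j^2\}$ for each $j\in\mathcal J$, and the coefficients are those of $F$. For $j\ge1$, this triple is a basis of the span of $1$ and $e^{\pm2i\omega_jz}$. The change of basis and its inverse are moderate, because $\kappa\le\omega_j\le P^C$. For $j=0$, the triple is $\{z^2,z,1\}$.

So $g$ is a combination of the $3^{|\mathcal J|}\le81$ functions

$$
z^q\exp\Big(2iz\sum_{j\in\mathcal J\setminus\{0\}}n_j\omega_j\Big),\qquad n_j\in\{-1,0,1\},
$$

where $q\in\{0,1,2\}$ if $0\in\mathcal J$, and $q=0$ otherwise. Their derivatives at zero of order less than $3^{|\mathcal J|}$ form a confluent Vandermonde matrix of bounded size with moderate entries. Up to a nonzero integer factor, its determinant is a product of powers of differences of the exponents. By (R2), its inverse is moderate. Hence $F\approx0$. $\square$

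We now study the polynomials that satisfy (6). Let $\partial_v$ denote the derivative with respect to $\pi$ in the direction $v$, and put

$$
q_j(\pi)=\langle H\pi,J_j\pi\rangle,\qquad\lambda_j(\pi)=\langle\pi,J_jv\rangle.
$$

Note that $q_0=\lambda_0=0$.

**Lemma A.6 (Three Linear Facts).**

1. *If $h(y,\pi)$ has degree at most four and $h(\sum_j\alpha_j\pi_j,\pi)\approx0$, then $h\approx\sum_{j\ge1}\langle y,J_j\pi\rangle f_j(y,\pi)$ for some polynomials $f_j$. The representation respects the degrees in $y$ and in $\pi$.*
2. *If the $f_j$ are real numbers and $\sum_{j\ge1}f_j\,\partial_vq_j\approx0$, then all $f_j\approx0$.*
3. *If the $g_j$ are linear forms in $\pi$ and $\sum_{j\ge1}g_jq_j\approx0$, then all $g_j\approx0$.*

*Proof.* (1) In the coordinates $(y',y'',\pi',\pi'')$ of one plane, the substitution sends

$$
(y')^a(y'')^b(\pi')^c(\pi'')^e\quad\text{to}\quad\alpha^{a+b}(\pi')^{a+c}(\pi'')^{b+e}.
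$$

Two monomials with the same image are connected by exchanges of $y'\pi''$ with $y''\pi'$. They are thus congruent modulo $\langle y,J_j\pi\rangle=\pm(y'\pi''-y''\pi')$. On $V_0$, the substitution is injective on monomials.

Replace each monomial of $h$ by a fixed representative with the same image. This changes $h$ by a sum of the required form. The coefficients of the resulting polynomial are those of $h(\sum_j\alpha_j\pi_j,\pi)$, so they are $\approx0$.

(2) We have $Hv=-\Omega v$, and $J_j$ commutes with $\Omega$. Hence

$$
\partial_vq_j=\langle\pi,HJ_jv-J_jHv\rangle=\langle\pi,GJ_jv\rangle.
$$

The vectors $J_jv$ are orthogonal to each other and to $v$. By (R3) and (R4), $|G\sum_jf_jJ_jv|\ge\kappa^2|f|$.

(3) Fix $j\ge1$. Restricting to $V_j$ gives $g_j(\pi_j)q_j(\pi_j)\approx0$. The difference in (R5) equals $q_j(v_j+J_jv)-q_j(v_j)-q_j(J_jv)$, so $\|q_j|_{V_j}\|\ge P^{-C}$. By (4), $g_j|_{V_j}\approx0$.

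Next restrict to $V_j\oplus V_l$ with $l\ne j$, and take the part that is quadratic in $\pi_j$ and linear in $\pi_l$. This gives

$$
g_j(\pi_l)\,q_j(\pi_j)+g_l(\pi_j)\,\langle\pi_j,P_jHJ_l\pi_l\rangle\approx0.
$$

For $l=0$ the second term is absent, and (4) yields $g_j|_{V_0}\approx0$. For $l\ge1$, choose a unit vector $\pi_l$ in the plane $V_l$ with $g_j(\pi_l)=0$. Then (R6) and (4) yield $g_l|_{V_j}\approx0$. This covers every form on every block. $\square$

**Lemma A.7 (Rigidity).** *Let $h(y,\pi)$ be homogeneous of degree $k\le4$, and of degree at most two in each of $y$ and $\pi$. If (6) holds and $\partial_vh\approx0$, then $h\approx0$.*

*Proof.* **The case $k\le3$.** Apply Lemma A.6(1) to $h(y-H\pi,\pi)$. We obtain

$$
h\approx\sum_{j\ge1}\big(\langle y,J_j\pi\rangle+q_j(\pi)\big)F_j,
$$

with $F_j$ homogeneous of degree $k-2$. For $k\le1$ the sum is zero.

For $k=2$, the $F_j$ are constants. The part of $\partial_vh\approx0$ that does not contain $y$ is $\sum_jF_j\partial_vq_j\approx0$. By Lemma A.6(2), $F_j\approx0$.

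For $k=3$, write $F_j=f_j(y)+g_j(\pi)$. Since $h$ has no term that is cubic in $\pi$, we have $\sum_jg_jq_j\approx0$. Lemma A.6(3) gives $g_j\approx0$. The part of $\partial_vh\approx0$ that is linear in $y$ now reads $\sum_jf_j(y)\partial_vq_j\approx0$. Applying Lemma A.6(2) to each coefficient gives $f_j\approx0$.

**The case $k=4$.** Here $h=E(y,y;\pi)$, where $E$ is symmetric and bilinear in its first two arguments and quadratic in the last. The derivative of $E$ in its last argument in the direction $v$ is $\approx0$. The terms of (6) that are quadratic and linear in $\alpha$ give, for all $j,l$,

$$
E(\pi_j,\pi_l;\pi)\approx0,\qquad E(\pi_j,H\pi;\pi)\approx0.\tag{7}
$$

By the first relation and Lemma A.6(1), there are quadratic forms $h_{jl}$ such that

$$
E(\pi_j,y;\pi)\approx\sum_{l\ge1}h_{jl}(\pi)\,\langle y,J_l\pi\rangle.\tag{8}
$$

Put $h_{j0}=0$. Applying $\partial_v$ to the first relation in (7) gives $E(v_j,\pi_l;\pi)+E(\pi_j,v_l;\pi)\approx0$. By (8) and the symmetry of $E$, this means

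$$
h_{jl}\lambda_l+h_{lj}\lambda_j\approx0.\tag{9}
$$

By (R3), the forms $\lambda_1,\dots,\lambda_m$ are multiples, by factors at least $\kappa$, of distinct coordinates in an orthonormal basis. For $l\ge1$, (9) and (4) thus give $h_{ll}\approx0$ and $h_{0l}\approx0$. For distinct $j,l\ge1$, restricting (9) to $\lambda_j=0$ shows that $h_{jl}\approx0$ on this hyperplane. In all cases,

$$
h_{jl}\approx\lambda_jg_{jl}
$$

for some linear forms $g_{jl}$.

Insert $y=H\pi$ into (8). The second relation in (7) gives $\lambda_j\sum_lg_{jl}q_l\approx0$. For $j\ge1$, (4) and Lemma A.6(3) yield $g_{jl}\approx0$. Therefore

$$
E(\pi_j,y;\pi)\approx0\quad\text{for all }j.
$$

For $j=0$, cancelling the coordinate of $\pi_0$ shows that $E\approx0$ when its first argument is restricted to $V_0$. For $j\ge1$, applying $\partial_v$ gives $E(v_j,y;\pi)\approx0$. Since

$$
|v_j|^2\pi_j=\langle\pi,v_j\rangle v_j+\lambda_j(\pi)J_jv,
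$$

we also get $\lambda_j(\pi)E(J_jv,y;\pi)\approx0$, and hence $E(J_jv,y;\pi)\approx0$ by (4). The vectors $v_j$ and $J_jv$ form an orthogonal basis of $V_j$ and have length at least $\kappa$. Thus $E\approx0$. $\square$

**Proof of Theorem 2.** Let $e(y,p)$ be a polynomial of degree at most two in $y$ that is homogeneous of degree two in $p$. We claim that

$$
e(y,\nabla_y\chi)\approx_z0\quad\Longrightarrow\quad e\approx0.\tag{10}
$$

Write $e(y,v+\pi)=\sum_{k=0}^4e_k(y,\pi)$, with $e_k$ homogeneous of degree $k$. Each $e_k$ has degree at most two in $y$ and in $\pi$. Euler's identity $\langle p,\nabla_pe\rangle=2e$ gives

$$
\partial_ve_k=2e_{k-1}-\langle\pi,\nabla_\pi e_{k-1}\rangle,\qquad e_{-1}=0.
$$

Suppose that $e_i\approx0$ for all $i<k$. Then $\partial_ve_k\approx0$. By Lemma A.4, the part of $e(y,\nabla_y\chi)$ of degree $k$ in $y$ is $e_k(y,\Sigma(z)y)$ plus contributions from the $e_i$ with $i<k$. Hence $e_k(y,\Sigma(z)y)\approx_z0$. Lemmas A.5 and A.7 give $e_k\approx0$. Five steps of this induction prove (10).

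By Lemma A.3, we may apply (10) to $e=\langle Q^*p,bQ^*p\rangle$, which gives $b\approx0$. The second part of Lemma A.3 then allows us to apply (10) to $e=\langle\beta,Q^*p\rangle\langle w,Q^*p\rangle$. Since $|Qw|\ge\kappa d^{-1/2}$, rule (4) gives $\beta\approx0$. Thus $\|\Delta\|\le P^C\delta$. $\square$

### A.3 Stability and Calibration

**Lemma A.8 (From Prices to Moments).** *Let $\tau\le\tau_0:=(dR)^{-3}$, $k\le85$, and $n\le170$. Then, for every admissible $\gamma$,*

$$
\sup\|W_{k,n}\|\le(dR)^C\tau^{-86},\qquad\big\|\mathbb E[W_{k,n}(\Lambda)u_\gamma(\Lambda)]-L_\gamma^k\ell^n\big\|\le(dR)^C\tau^{N-84}.
$$

*Moreover, $|u_\gamma|\le(dR)^C$ on the part of the domain of $\Lambda$ where $t\le\tau_0$.*

*Proof.* The first bound follows from the definition. Indeed, there are at most $(d+1)^{170}$ relevant Legendre polynomials, and their values on the cube and their coefficients are bounded by $R^C$.

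For fixed $q\ge1$, we have $L(1+|x|^2)^q\le C_qd^3R^2(1+|x|^2)^q$. By Gronwall's inequality, each fixed moment of $S_t$ is at most $(dR)^C$ when $t\le\tau_0$ and $x$ lies in the cube. This proves the last assertion.

Two integrations by parts give $f_n(r)=\int f_n''(K)\max\{K-r,0\}\,dK$. Hence

$$
\int_{K_-}^{K_+}f_n''(K)\,u_\gamma(K,x,t)\,dK=\mathbb E\big[f_n(\ell(S_t))\big].
$$

On the cube, $L^i(f_n\circ\ell)=L^i\ell^n$ for $i\le N$. On all of $\mathbb R^d$,

$$
|L^{N+1}(f_n\circ\ell)(x)|\le(dR)^C(1+|x|)^{2N+2}.
$$

Applying Dynkin's formula $N+1$ times therefore gives

$$
\mathbb E\big[f_n(\ell(S_t))\big]=\sum_{i=0}^N\frac{t^i}{i!}L^i\ell^n(x)+O\big((dR)^Ct^{N+1}\big),
$$

uniformly for $x$ in the cube and $t\le\tau_0$.

Integration against $\tau^{-k-1}\phi_k(t/\tau)$ over $[0,\tau]$ leaves $L^k\ell^n(x)+O((dR)^C\tau^{N+1-k})$. The Legendre projection fixes the polynomial $L^k\ell^n$, and the claim follows. $\square$

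**Proof of Theorem 3.** Put $\varepsilon=\mathbb E|u_\gamma(\Lambda)-u_{\gamma'}(\Lambda)|$, and let $p'_{k,n}=L_{\gamma'}^k\ell^n$. By Lemma A.8, for every $\tau\le\tau_0$,

$$
\|p_{k,n}-p'_{k,n}\|\le(dR)^C\big(\tau^{N-84}+\tau^{-86}\varepsilon\big).
$$

Moreover,

$$
(L_\gamma-L_{\gamma'})p_{k,n}=p_{k+1,n}-p'_{k+1,n}+L_{\gamma'}(p'_{k,n}-p_{k,n}).
$$

Theorem 2 thus gives $\|L_\gamma-L_{\gamma'}\|\le P^C(\tau^{N-84}+\tau^{-86}\varepsilon)$.

If $\varepsilon=0$, let $\tau\to0$. If $0<\varepsilon\le\tau_0^{N+2}$, choose $\tau=\varepsilon^{1/(N+2)}$. Otherwise the claim follows from the trivial bound $\|L_\gamma-L_{\gamma'}\|\le(dR)^C$. $\square$

**Proof of Theorem 4.** The assumption on $s$ ensures that $\tau=s^{-1/(2N+4)}\le\tau_0$. By Lemma A.8 and the bound on the noise,

$$
\mathbb E\|\hat p_{k,n}-p_{k,n}\|^2\le(dR)^C\big(\tau^{2(N-84)}+\tau^{-172}/s\big)\le(dR)^Cs^{-\vartheta}.
$$

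By Markov's inequality, with probability at least $1-\rho$, all these errors are at most

$$
\zeta:=(dR)^C\rho^{-1/2}s^{-\vartheta/2}.
$$

On this event, each residual of $L_\gamma$ in (2) has norm at most $(dR)^C\zeta$. The same then holds for the minimizer $\hat L$. For $\Delta=\hat L-L_\gamma$ we obtain $\|\Delta\hat p_{k,n}\|\le(dR)^C\zeta$, and so

$$
\|\Delta p_{k,n}\|\le(dR)^C\zeta\,(1+\|\Delta\|).
$$

Theorem 2 gives $\|\Delta\|\le P^C\zeta(1+\|\Delta\|)$. The assumption on $s$ makes $P^C\zeta\le\varepsilon/2$, whence $\|\Delta\|\le\varepsilon$.

Step 1 averages $O(d^{170})$ explicit numbers for each observation. Step 2 is a linear least-squares problem with $O(d^4)$ unknowns and $O(d^{170})$ equations. This proves the bound on the cost.

The last assertion follows by applying the first part and Theorem 1, each with $\rho/2$ in place of $\rho$. $\square$

### A.4 Constant Volatility

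**Proof of Theorem 5.** Write $A=\gamma_{\mu,1}$. Choose a unit vector $h$ orthogonal to $w,A^*w,\dots,(A^*)^{d-2}w$. Let $\gamma'$ have the same drift as $\gamma$ and the constant diffusion matrix $a_\gamma+hh^*$. Then $\|L_\gamma-L_{\gamma'}\|=1$.

Both processes are Gaussian. The law of the basket at time $t$ under $\gamma'$ is its law under $\gamma$, convolved with a centered Gaussian of variance $\int_0^t\langle w,e^{rA}h\rangle^2dr$. For $r\le T$,

$$
|\langle w,e^{rA}h\rangle|\le\sum_{i\ge d-1}\frac{(d/6)^i}{i!}\le e^{-(d-1)}e^{ed/6}\le e^{1-d/2}.
$$

The put payoff is $1$-Lipschitz in the basket value, so the bound on $|u_\gamma-u_{\gamma'}|$ follows.

With standard normal noise, the Kullback–Leibler divergence between the two laws of $s$ observations is at most $sTe^{2-d}/2$. An estimator as in the theorem forces their total variation distance to be at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$, which gives $s\ge e^{d-2}/T$. $\square$
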